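# Finite Vapnik-Červonenkis dimension is undecidable for partial concept classes generated by finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schäfer classified the Vapnik-Červonenkis dimension problem for concept classes generated by circuits and by Turing machines. We consider classes generated by a finite automaton that reads the name of a concept and a point side by side. When concepts may be partial, we determine exactly what such automata can express: a hereditary family of finite concept classes is the family of fully defined pieces of some automaton if and only if it lies in nondeterministic linear space. Finiteness of the VC dimension of these partial classes, and hence their PAC learnability, is $\Sigma_1$-complete. Learnability is also undecidable for total classes with infinitely many labels. The construction refutes the conjecture of Barceló, Figueira and Morvan that one can decide whether an automatic graph has bounded cliques. For total binary classes, we show that comparing the dimension with a number given in unary is **EXPSPACE**-complete.

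## 1 Introduction

The Vapnik-Červonenkis dimension, or VC dimension, of a concept class is the largest number of points on which its concepts produce every possible labeling [20]. A class is PAC learnable exactly when this number is finite, and the number then governs how many examples are needed [3]. So there are two things we would like to read off a description of a class: whether its dimension reaches a given value, and whether it is finite.

Both depend on the kind of description. Schäfer [18] proposed to describe a class by a device which, given an index $i$ and a point $x$, says whether $x$ belongs to the $i$th concept. For circuits he proved the first problem $\Sigma_3^p$-complete. The second problem requires an infinite universe, and for this he turned to Turing machines. Finiteness is then $\Sigma_2$-complete for computable classes and $\Sigma_3$-complete for computably enumerable ones. But hardly anything is decidable about Turing machines. These results do not tell us whether the difficulty comes from the VC dimension or from the device.

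We therefore take the device to be a finite automaton, reading $i$ and $x$ in parallel. Monomials are an example. Write a monomial as a word over $\{0,1,-\}$, where the dash stands for an absent variable. Two states suffice to compare this word with an assignment, whatever the number of variables. Parities, intervals of integers and boxes in a fixed dimension are generated in the same way. Every first-order property of such a class is decidable [9], including the statement that its dimension is at least $k$.

We allow the automaton a third answer, $*$, meaning that the concept is undefined at the point. This gives the *partial* concept classes of Alon, Hanneke, Holzman and Moran [1], which express promises about the data. For example, a threshold with a margin answers $0$ if $x\le i$, answers $1$ if $x>2i$, and is undefined in between. The VC dimension still characterizes PAC learnability [1].

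We prove the following.

- For total classes, deciding whether the dimension is at least $k$, with $k$ in unary, is **EXPSPACE**-complete (Theorem 2.4). For partial classes and binary $k$ it is **2-EXPSPACE**-complete (Corollary 4.5).
- For partial classes, finiteness of the dimension is undecidable (Theorem 3.3). So are multiclass learnability and robust learnability of total classes (Corollary 3.4).
- The finite, fully defined pieces of a partial class can be prescribed at will, subject to two necessary conditions. They must form a hereditary family, and this family must lie in nondeterministic linear space (Theorem 4.3).

The obstacle in the last two results is that the automaton sees only one point and one concept at a time. We can spread a computation over many points and concepts, and let each pair check a small part of it. But the checks still succeed when some participants are removed, and their parts can then be forged. No pair can notice that somebody else is missing. We get around this by making the words contain one computation for *every* list of participants, nested in depth-first order. Pairwise checks then force the existence of a computation from which nobody is missing.

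The complexity of the VC dimension was first studied for incidence matrices [12, 16]. Mossel and Umans [15] treated approximation for circuits. Calvert [6] and Caro [7] proved further undecidability results for learnability, again for classes defined through general computations. Classes generated by automata were studied in inductive inference by Jain, Luo and Stephan [8]. It is well known that finite automata can check a rectangular table describing a linear-space computation [11, 17], and we use this idea. The work here lies in forcing such a table to exist.

For graphs given by automata, the existence of an infinite clique is decidable [10]. Barceló, Figueira and Morvan conjectured that the same holds for cliques of unbounded finite size [2, Section 7]. Corollary 3.5 shows that it does not. The closest result we know of is the recent undecidability of colorability for these graphs [19], a problem raised separately in [2].

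## 2 Computing the VC dimension of an automaton

We write $x[j]$ for the $j$th letter of $x$. All matrices have entries in $\{0,1\}$ and at least one row and one column. The columns of a matrix with $m$ rows are treated as strings in $\{0,1\}^m$. The class of computably enumerable sets is $\Sigma_1$.

**Definition 2.1** *An automaton $A$ over an alphabet $\Gamma$ is a deterministic finite automaton that reads two words $i,x\in\Gamma^*$, one letter of each per step, with the shorter word padded at the end. Each state is labeled $0$, $1$ or $*$, and $A(i,x)$ is the label of the last state. The automaton generates the concepts $C_i=A(i,\cdot)$ over the universe $\Gamma^*$. It is total if no state is labeled $*$.*

**Definition 2.2** *A finite set $F$ of points is shattered if every function $F\to\{0,1\}$ is the restriction of some $C_i$. The VC dimension $VC(A)$ is the supremum of the sizes of shattered sets.*

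*A complete binary tree of depth $d$, with a point at each inner node, is shattered if for every branch $s\in\{0,1\}^d$ some $C_i$ takes the values $s[1],\dots,s[d]$ on the points along that branch. The Littlestone dimension $L(A)$ is the supremum of the depths of shattered trees* [13].

Clearly $VC(A)\le L(A)$. We say that an $m\times n$ matrix $M$ *occurs* in $A$ if there are points $x_1,\dots,x_m$ and indices $i_1,\dots,i_n$ with
$$A(i_s,x_r)=M[r,s]\qquad\text{for all }r,s.$$
Thus rows stand for points and columns for concepts.

AUTOMATON VC DIMENSION
Instance: An automaton $A$, given by its transition table, and a positive integer $k$.
Question: Is $VC(A)\ge k$?

**Lemma 2.3** *Whether an $m\times n$ matrix occurs in $A$ can be decided in nondeterministic space $O(mn\log|A|)$. Hence* AUTOMATON VC DIMENSION *is in* **EXPSPACE** *for unary $k$ and in* **2-EXPSPACE** *for binary $k$. The sets $\{A:VC(A)<\infty\}$ and $\{A:L(A)<\infty\}$ are in $\Sigma_1$.*

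**Proof** Guess the $m+n$ words simultaneously, one letter of each at a time. Keep only the current letters, a record of which words have ended, and the state of $A$ on each of the $mn$ pairs. At the end, compare the labels with the matrix.

We have $VC(A)\ge k$ if and only if the $k\times 2^k$ matrix containing every possible column occurs. The space bounds now follow from Savitch's theorem. The same procedure decides $L(A)\ge k$ if we compare only the entries prescribed by the branches of the tree. Either dimension is finite if and only if its test fails for some $k$. □

The bound for unary $k$ is optimal. The proof follows Schäfer's reduction [18], with a word of unbounded length in place of the outermost assignment.

**Theorem 2.4** AUTOMATON VC DIMENSION *with unary $k$ is* **EXPSPACE**-*complete, even for total automata.*

**Proof** From an instance of a problem in **EXPSPACE** we obtain, in polynomial time, a number $k$ in unary and a deterministic one-tape machine $T$. Started on cell $0$ of a blank tape, $T$ stays within cells $0,\dots,2^k-1$, and it accepts exactly when the instance is positive.

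A *log* is a word listing a sequence of steps. Each step consists of a $k$-bit address, least significant bit first, followed by a letter naming a transition of $T$. A word $a$ is the log of an accepting run if and only if the following hold.

1. It has this format, its first address is $0$, and its transitions lead from the start state to the accepting state.
2. Each further address results from the preceding one by the head movement, modulo $2^k$.
3. For each address $b$, every step at $b$ reads the symbol written by the previous step at $b$, or a blank if there is none.

An *annotation* $c$ is a second track for $a$. In each step it either flags the step or points at one address bit. For $1\le j\le k$ and $\beta\in\{0,1\}$, let $D_{j,\beta}$ be a finite automaton that reads $a$ and $c$ and checks:

- condition 1 and the format of $c$;
- bit $j$ of condition 2;
- that bit $j$ of the address equals $\beta$ in every flagged step, and differs from $\beta$ whenever $c$ points at it;
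- that each flagged step reads the symbol written by the previous flagged step, or a blank if there is none.

Bit $j$ of the next address depends only on the movement, the current bit $j$, and whether the lower bits are all $0$ or all $1$. So $D_{j,\beta}$ has polynomial size. If $D_{j,b[j]}$ accepts for all $j$, the flagged steps are exactly the steps at address $b$. Therefore
$$T\text{ accepts}\iff(\exists a)(\forall b\in\{0,1\}^k)(\exists c)(\forall j)\,[D_{j,b[j]}\text{ accepts }(a,c)].$$

A point $(p,a)$ consists of a letter $p\in\{1,\dots,2k\}$, then $2k-1$ filler letters, then $a$. An index consists of a string $s=be$ with $b,e\in\{0,1\}^k$, followed by two tracks $a'$ and $c$. Let $A$ answer $0$ if its inputs are not of this form or if $a\ne a'$. Otherwise it answers
$$\begin{cases}\text{the verdict of }D_{j,b[j]}\text{ on }(a,c)&\text{if }p=k+j>k\text{ and }e=1^k,\\ s[p]&\text{otherwise.}\end{cases}$$
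Since $p$ is read first, $A$ has polynomial size. We claim that $T$ accepts if and only if $VC(A)\ge 2k$.

($\Rightarrow$) Let $a$ be the accepting log, and consider the $2k$ points $(p,a)$. A labeling $be$ with $e\neq1^k$ is produced by the second case of the definition. A labeling $b1^k$ is produced by taking the correct annotation for $b$.

($\Leftarrow$) Some concept contains all points of a shattered set, so these points share the same word $a$. If there are $2k$ of them, they are all the points $(p,a)$. The labeling $b1^k$ can only come from an index that begins with $b1^k$ and has an annotation accepted by every $D_{j,b[j]}$. As $b$ is arbitrary, $T$ accepts. □

## 3 Deciding finiteness

In the preceding proof, the automaton knew $k$ and could count up to it. We now need a single automaton that works for any number of points. It will simulate the following kind of machine.

**Definition 3.1** *A reader is a deterministic Turing machine that receives a name $c\in\{0,1\}^m$ on its work tape, uses $O(m)$ cells, and reads a text once from left to right. It may accept only after reaching the end of the text. A set of names of equal length has a common text if some one text is accepted with each of these names.*

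As far as the existence of common texts is concerned, we may assume that a reader has the following normal form. Its configuration is a word of length $m$ over an alphabet $\Delta\supseteq\{0,1\}$. On name $c$ and text $a_1\cdots a_\tau$ it passes through the configurations
$$K_0=c,\qquad K_t[r]=\delta\bigl(K_{t-1}[r-1],K_{t-1}[r],K_{t-1}[r+1],a_t\bigr),$$
where a boundary symbol stands for a missing neighbor. It accepts if $K_\tau$ contains one of certain accepting symbols.

To obtain this form, compress the work tape to $m$ cells and store the state in the scanned cell. The first step places the head on the first cell. Give the text an endmarker, and allow blanks to be inserted into it. The machine performs one step per letter. When it needs input, it waits for a nonblank letter, and if a nonblank letter arrives at any other time, it rejects. A common text for the new machine gives one for the old machine when the blanks and the endmarker are erased. Conversely, there are only finitely many names of length $m$, so sufficiently many blanks will serve all of them.

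The next lemma is the central construction. It concerns a set $R$ of triples $(b,u,v)$, where $b$ is a bit, $u$ is called a *row word* and $v$ a *column word*. Two row words $u,u'$ are *separated* if
$$(b,u,v)\in R\quad\text{and}\quad(1-b,u',v)\in R$$
for some $b$ and $v$. Separated column words are defined symmetrically.

**Lemma 3.2** *For every reader one can construct a set $R$, recognized by a finite automaton that knows $b$ and reads $u$ and $v$ in parallel, such that the following hold for every $m\times n$ matrix $M$.*

(a) *Suppose that, for every nonempty list of rows of $M$ in which no row index is repeated, the columns of the matrix formed by that list have a common text. Then there are words $u_1,\dots,u_m,v_1,\dots,v_n$ of equal length with $(M[r,s],u_r,v_s)\in R$ for all $r,s$.*

(b) *Suppose that $(M[r,s],u_r,v_s)\in R$ for all $r,s$, that the $u_r$ are pairwise separated, that the $v_s$ are pairwise separated, and that $m\le n$. Then the columns of $M$ have a common text.*

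**Proof** Take the reader in normal form. Row words and column words have several tracks. The first track is the *frame*, which divides the word into *blocks*. A block is a nonempty sequence of *rounds*. A round consists of a *header*, which is a letter of the text alphabet, followed by one or more *cells*. We number the cells of each round $1,2,\dots$, but these numbers are not written down. Nothing in the format forces two rounds to have equal length.

At each cell, a word has an *echo bit* and may have a *mark*. A column word also has a symbol from $\Delta$ there.

A word is *present* in a block if it marks exactly one cell in each round of the block. It is *absent* if it marks no cell of the block. It *owns* the block if it is present and marks the last cell of every round. If $z$ owns $B$, the *scope of $z$ from $B$* consists of $B$ and the following blocks, up to but not including the next block that $z$ owns or is absent from.

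We put $(b,u,v)$ into $R$ if five conditions hold.

1. **Format.** The words have the same, correctly formed frame. Each of them is either present or absent in each block. The word $u$ marks only odd cells, and $v$ marks only even cells.

2. **Echo.** At every cell marked by one of the two words, the echo bit of the other word is $b$.

3. **Start.** The word $u$ owns a block such that, throughout its scope from that block, it marks the first cell of every round.

4. **Extension.** Let $(z,z')$ be $(u,v)$ or $(v,u)$. Suppose $z$ owns a block $B$ from which $z'$ is absent. Then $z'$ owns a block $B'$ such that the scope of $z'$ from $B'$ lies within the scope of $z$ from $B$. Moreover, in every round of the scope of $z'$ from $B'$, the mark of $z'$ immediately follows the mark of $z$.

5. **Computation.** In every block in which $u$ is present, the symbols of $v$ obey the reader at the cells marked by $u$. That is:
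   - in the first round, the symbol at the marked cell is $b$;
   - in each later round it is $\delta(\alpha_-,\alpha,\alpha_+,a)$, where $a$ is the header of that round, $\alpha$ is the symbol at the marked cell of the preceding round, and $\alpha_-,\alpha_+$ are the symbols two cells to the left and right of $\alpha$ in its round, or boundary symbols if these cells do not exist;
   - the last round has an accepting symbol at some odd cell.

These conditions refer only to letters, to the order of positions, and to the parity of a cell within its round. They are therefore expressible in monadic second-order logic over words, and Büchi's theorem [5] turns them effectively into a finite automaton.

*Proof of (a).* Consider all nonempty sequences $\sigma$ that start with a row index, alternate between row and column indices, and use no row index or column index twice. They form a finite forest under extension. List them in depth-first order, each sequence before its extensions, and create one block for each.

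For a sequence $\sigma$, restrict $M$ to the rows in $\sigma$, in that order. Let $a_1\cdots a_\tau$ be a common text for the resulting columns. The block of $\sigma$ has $\tau+1$ rounds of $|\sigma|$ cells each. The first header is arbitrary, and the others are $a_1,\dots,a_\tau$. We fill in the block as follows.

- The word belonging to the $j$th member of $\sigma$ marks cell $j$ of each round. All other words are absent.
- At cells marked by $u_r$, the word $v_s$ has echo bit $M[r,s]$. At cells marked by $v_s$, the word $u_r$ has echo bit $M[r,s]$.
- Every $v_s$, present or not, carries on the odd cells of successive rounds the run of the reader on this text, with the restricted column $s$ as its name.

All remaining entries are arbitrary. Conditions 1, 2 and 5 are immediate.

The block of $\sigma$ is owned by the word of its last member. That word is present in the block of each proper extension of $\sigma$, without owning it. The first sequence listed after all these extensions, if there is one, consists of a proper prefix of $\sigma$, possibly empty, and one more member. There the word is absent or is the owner. Its scope from the block of $\sigma$ therefore consists exactly of the blocks of $\sigma$ and its extensions.

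Condition 3 for $u_r$ is now witnessed by the sequence $(r)$. Condition 4 is witnessed by appending the index of $z'$ to the sequence of $B$.

*Proof of (b).* All the given words have the same frame. Two separated words never mark the same cell, since the word separating them would need both echo bits there.

Consider the sequence
$$z_1,\dots,z_{2m-1}\;=\;u_1,v_1,u_2,v_2,\dots,v_{m-1},u_m,$$
which exists because $m\le n$. We show by induction on $j$:

> The word $z_j$ owns a block $B_j$ such that, in every round of its scope from $B_j$, the words $z_1,\dots,z_j$ mark the cells $1,\dots,j$, respectively.

For $j=1$ this is condition 3. Assume it for some $j<2m-1$. Since $z_j$ owns $B_j$, each round of $B_j$ has exactly $j$ cells.

Suppose $z_{j+1}$ were present in $B_j$. It would mark a cell $\ell\le j$, which $z_\ell$ also marks. By the parity rule, these two words are both row words or both column words. They are therefore separated, a contradiction.

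So $z_{j+1}$ is absent from $B_j$. Condition 4, applied to $z_j$ and $z_{j+1}$, provides a block $B_{j+1}$. The scope of $z_{j+1}$ from this block lies within the previous scope, and throughout it $z_{j+1}$ marks cell $j+1$. This completes the induction.

In $B_{2m-1}$, every round has exactly $2m-1$ cells, and $u_r$ marks cell $2r-1$. Fix a column $s$. Condition 5, for the pairs $(u_1,v_s),\dots,(u_m,v_s)$, says that the symbols of $v_s$ on the odd cells form an accepting run of the reader with column $s$ as its name. The text of this run consists of the headers of $B_{2m-1}$ after the first. It belongs to the frame, so it does not depend on $s$. □

We also need a way to supply the bit $b$. For binary strings $i',x'$ of equal length, let $b(i',x')=1$ if they have a $1$ in a common position, and $0$ otherwise. Any matrix $M$ can be produced in this way. Take $x'_r$ to be the $r$th unit vector and $i'_s$ to be the $s$th column. Then $b(i'_s,x'_r)=M[r,s]$.

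**Theorem 3.3** *From a Turing machine $T$, run on the empty input, one can compute an automaton $A_T$, in general not total, with these properties.*

- *If $T$ does not halt, every matrix occurs in $A_T$. In particular $VC(A_T)=\infty$.*
- *If $T$ halts within $m\ge1$ steps, then $VC(A_T)\le L(A_T)<2m$, and the $m\times m$ identity matrix does not occur in $A_T$.*

*Consequently $\{A:VC(A)<\infty\}$ and $\{A:L(A)<\infty\}$ are $\Sigma_1$-complete.*

**Proof** Consider the reader that ignores the contents of its text, and accepts a name of length $m$ if and only if $T$ does not halt within $m$ steps. Let $R$ be the set given by Lemma 3.2. For $i=i'\#v$ and $x=x'\#u$, with $i',x'$ binary and of equal length, define
$$A_T(i,x)=\begin{cases}b(i',x')&\text{if }(b(i',x'),u,v)\in R,\\ *&\text{otherwise.}\end{cases}$$
On all other inputs the answer is $*$.

If $T$ does not halt, the hypothesis of Lemma 3.2(a) holds for every matrix. So every matrix occurs.

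Now let $T$ halt within $m$ steps, and suppose that a tree of depth $2m$ is shattered. Let $x_1,\dots,x_m$ be the first $m$ points on its all-zero branch. Choose indices $i_1,\dots,i_m$ that realize distinct branches beginning with $0^m$. Then $A_T(i_s,x_r)=0$ for all $r,s$.

The column words of any two of these indices are separated, by the row word of the point where their branches part. For $r<r'$, the row words of $x_r$ and $x_{r'}$ are separated, by the column word of an index whose branch begins with $0^{r'-1}1$. Lemma 3.2(b) now says that the reader accepts the name $0^m$ with some text. This is impossible, so $L(A_T)<2m$.

An occurrence of the $m\times m$ identity matrix would also satisfy the hypotheses of Lemma 3.2(b), with the same contradiction.

We have reduced the halting problem to both finiteness problems, and both are in $\Sigma_1$ by Lemma 2.3. □

A partial class is PAC learnable if and only if its VC dimension is finite, and online learnable if and only if its Littlestone dimension is finite [1]. Both properties are thus undecidable for automata. The result carries over to two settings in which all concepts are total.

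**Corollary 3.4** *The following problems are undecidable.*

(a) *Given a finite automaton recognizing the graph $\{(i,x,h_i(x))\}$ of a family of total functions from words to words, is the family PAC learnable as a multiclass class?*

(b) *Given a total automaton, is its class robustly PAC learnable, in the realizable sense of* [14], *against an adversary who may flip the first bit of the test point?*

**Proof** (a) Let $h_i(x)=A_T(i,x)$ if this is a bit. Otherwise let $h_i(x)$ be the word $i$ followed by a new letter. A finite automaton reading the three words in parallel recognizes this graph.

A multiclass class is PAC learnable if and only if its DS dimension is finite [4]. This dimension is the supremum of the $d$ for which the restrictions of the class to some $d$ points include a *pseudo-cube*. A pseudo-cube is a finite nonempty set of $d$-tuples in which every tuple has, for each coordinate, a neighbor differing from it in exactly that coordinate.

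Let $d\ge2$, and suppose a tuple in a pseudo-cube has a label other than $0$ or $1$. That label determines $i$, and hence the whole tuple. So the tuple has no neighbor in any other coordinate, which is impossible. The pseudo-cube therefore lies in $\{0,1\}^d$. Being closed under flipping coordinates, it is all of $\{0,1\}^d$. Hence the DS dimension is finite if and only if $VC(A_T)$ is.

(b) Prefix each point $x$ with a bit $e$. Let concept $i$ label $ex$ with $A_T(i,x)$ if this is a bit, and with $e$ otherwise. Words that do not begin with a bit get the label $0$ and cannot be perturbed, so they do not affect learnability.

A concept gives the label $y$ to both $0x$ and $1x$ if and only if $A_T(i,x)=y$. So the robustly realizable samples are, apart from the extra bit, the realizable samples of the partial class. A learner for the partial class becomes a robust learner by ignoring $e$. A robust learner becomes a learner for the partial class by setting $e=0$. □

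A graph is *automatic* if its vertices form a regular language and its edges are recognized by a finite automaton reading two vertices in parallel.

**Corollary 3.5** *Deciding whether the cliques of an automatic graph have bounded size is $\Sigma_1$-complete.*

**Proof** The existence of a clique of a given size is decidable as in Lemma 2.3, so the problem is in $\Sigma_1$.

For hardness, take as vertices the pairs $(i,x)$ with $A_T(i,x)=1$, written on two tracks. Join $(i,x)$ and $(j,y)$ if $A_T(i,y)=A_T(j,x)=0$. This graph is automatic, and its cliques of size $m$ are the occurrences of the $m\times m$ identity matrix. Apply Theorem 3.3. □

**Remark** No computable function of $|A|$ bounds $VC(A)$ for all automata of finite dimension. Otherwise one application of Lemma 2.3 would decide finiteness. So there is no computable bound on the number of examples needed for the learnable classes either.

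## 4 Characterizing the patterns of an automaton

We now determine which collections of finite concept classes can appear inside an automaton.

**Definition 4.1** *A pattern is a matrix with distinct rows and distinct columns. We write $\mathrm{Pat}(A)$ for the family of patterns that occur in $A$. A family of patterns is hereditary if it contains every pattern obtained from one of its members by deleting and reordering rows and columns.*

A matrix with columns $c_1,\dots,c_n$ is encoded as $c_1\#\cdots c_n\#$. The family $\mathrm{Pat}(A)$ is hereditary, and by Lemma 2.3 it lies in nondeterministic linear space.

For the converse, we must check a computation on about $mn$ cells using $n$ readers with $O(m)$ cells each. Again we have to guard against missing participants.

**Lemma 4.2** *Let $G$ be a language in nondeterministic linear space. Call a nonempty set $C=\{c_1<\dots<c_n\}\subseteq\{0,1\}^m$ good if $c_1\#\cdots c_n\#\in G$. There is a reader such that, for every nonempty $C$:*

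(a) *if every nonempty subset of $C$ is good, then $C$ has a common text;*

(b) *if $C$ has a common text, then $C$ is good.*

**Proof** Let $N$ be a nondeterministic one-tape machine for $G$ that never leaves its input, whose first and last cells are flagged. We attach the state to the scanned symbol. A configuration on input $c_1\#\cdots c_n\#$ then splits into $n$ *pieces* of length $m+1$.

A *record* consists of a name and a piece. A *line* is a nonempty list of records. A *table* is a nonempty list of lines, with a transition of $N$ written between consecutive lines. We say that a name $c$ *endorses* a table if the following hold.

- Every line has exactly one record named $c$.
- In the first line, the piece of $c$ is $c\#$. It carries the left flag and the start state exactly if the record is first in the line, and the right flag exactly if it is last.
- Each later piece of $c$ is obtained from the preceding one by the stated transition. If the head was in that piece, the transition must be applicable. Whether the head enters the piece is determined from the adjoining symbols of the neighboring records in the preceding line.
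- The last line contains the accepting state.

Endorsement can be checked in one pass with $O(m)$ cells. An accepting computation on $c_1\#\cdots c_n\#$ gives a table endorsed by $c_1,\dots,c_n$. Conversely, suppose every line of a table has exactly the names $c_1,\dots,c_n$, in this order, and all of them endorse it. By induction on the lines, the table is then an accepting computation on that input.

A text is a sequence of *items*. An item is a table, or one of $\mathrm{open}(d)$, $\mathrm{close}(d)$ and $\mathrm{none}(d)$ for $d\in\{0,1\}^m$. A *$d$-segment* runs from an item $\mathrm{open}(d)$ to the next item $\mathrm{close}(d)$. With name $c$, the reader checks this syntax and the following conditions.

1. The item $\mathrm{none}(c)$ does not appear.
2. Every $\mathrm{open}(c)$ begins a $c$-segment containing no further $\mathrm{open}(c)$, and $c$ endorses every table in that segment.
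3. The interior of each $c$-segment begins with a table in which $c$ is last in every line. The rest consists of one part for each string $d>c$ of length $m$, in increasing order. This part is either $\mathrm{none}(d)$, or a $d$-segment in every line of which the record of $c$ is immediately followed by a record named $d$.
4. In at least one $c$-segment, $c$ is first in every line.

The reader handles one $c$-segment at a time. It stores $c$, the current $d$, a constant number of records and some flags. So it uses $O(m)$ cells.

*Proof of (a).* For every nonempty increasing sequence $\sigma$ of members of $C$, choose an accepting table $T_\sigma$. If $c$ is the last member of $\sigma$, define recursively
$$P_\sigma=\mathrm{open}(c)\;T_\sigma\;\Bigl(\prod_{d>c}E_d\Bigr)\;\mathrm{close}(c),\qquad
E_d=\begin{cases}P_{\sigma d}&\text{if }d\in C,\\ \mathrm{none}(d)&\text{otherwise,}\end{cases}$$
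where the product denotes concatenation in increasing order. The text is the concatenation of the $P_{(c)}$ for $c\in C$.

Every name opened or closed strictly inside $P_\sigma$ exceeds $c$. So the $c$-segments are exactly the $P_\sigma$ with $\sigma$ ending in $c$. Every table in $P_\sigma$ belongs to $\sigma$ or to an extension of it. This gives conditions 1–3 for all $c\in C$, and $P_{(c)}$ witnesses condition 4.

*Proof of (b).* Start with a $c_1$-segment as in condition 4. Suppose we have chosen a $c_j$-segment with $j<n$. Since $c_{j+1}$ accepts, the item $\mathrm{none}(c_{j+1})$ does not appear. By condition 3, our segment therefore contains a $c_{j+1}$-segment in which $c_j$ is always followed by $c_{j+1}$. Choose this segment next.

Consider the first table of the resulting $c_n$-segment. It lies in all the chosen segments, so every $c_j$ endorses it. In each of its lines, $c_1$ is first, $c_j$ is followed by $c_{j+1}$, and $c_n$ is last. Each $c_j$ appears only once per line, so every line has exactly the names $c_1,\dots,c_n$. The table is therefore an accepting computation, and $C$ is good. □

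Combining the two lemmas gives the characterization.

**Theorem 4.3** *A family $\mathcal F$ of patterns equals $\mathrm{Pat}(A)$ for some automaton $A$, not necessarily total, if and only if $\mathcal F$ is hereditary and lies in nondeterministic linear space.*

*Given a nondeterministic one-tape machine that recognizes a hereditary $\mathcal F$ without leaving its input, one can construct $A$ in polynomial time.*

**Proof** We have already seen that the conditions are necessary. Let $\mathcal F$ satisfy them.

Let $G$ be the set of matrices that become members of $\mathcal F$ when repeated rows and columns are deleted. Let $G'$ be the set of their transposes. Both languages lie in nondeterministic linear space. Apply Lemma 4.2 and then Lemma 3.2 to each, obtaining sets $R$ and $R'$.

Indices and points now have three sections,
$$i=i'\#v\#u',\qquad x=x'\#u\#v',$$
where corresponding sections have equal length. With $b=b(i',x')$, set
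$$A(i,x)=\begin{cases}b&\text{if }(b,u,v)\in R\text{ and }(b,u',v')\in R',\\ *&\text{otherwise.}\end{cases}$$
Inputs of any other form get the answer $*$.

*Every member of $\mathcal F$ occurs.* Let $M\in\mathcal F$. Restrict $M$ to a list of distinct rows, and let $C$ be the set of resulting columns. Each nonempty subset of $C$ forms a matrix obtained from $M$ by deleting and reordering rows and columns. By heredity, that matrix belongs to $G$. So $C$ has a common text by Lemma 4.2(a).

Lemma 3.2(a) now supplies the second sections of the words. The same argument for the transpose of $M$ supplies the third sections. Choose the first sections so that $b(i'_s,x'_r)=M[r,s]$. Then $M$ occurs in $A$.

*Every pattern that occurs is in $\mathcal F$.* Let an $m\times n$ pattern $M$ occur, and suppose first that $m\le n$. Any two rows of $M$ differ in some column, and any two columns differ in some row. So the row words in the second sections are pairwise separated, and so are the column words.

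By Lemma 3.2(b), the columns of $M$ have a common text. By Lemma 4.2(b), the matrix obtained by sorting them lies in $G$. That matrix is a pattern, so it belongs to $\mathcal F$, and hence so does $M$. If $m>n$, apply the same argument to the transpose and the third sections.

*Size.* Let $N$ be the given machine. Machines for $G$ and $G'$ run a fixed preprocessing routine and then simulate $N$. These machines, the readers, and their normal forms keep only a constant number of states, symbols and transitions of $N$ in their control and in each cell. Their tables therefore have polynomial size and can be written down in polynomial time.

Conditions 1–4 of Lemma 3.2 depend only on the marks, the echo bits, the kind of each frame letter, and whether the two frame letters agree. So they are checked by an automaton with a fixed number of states. Condition 5 is checked deterministically by remembering a header and a constant number of symbols. The automaton $A$ combines a constant number of these components. □

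For example, for each $d$ there is one automaton whose patterns are exactly the patterns of VC dimension at most $d$. The theorem also shows that undecidability is not peculiar to the VC dimension.

**Corollary 4.4** *Consider any property that holds for all finite hereditary families, but fails for some hereditary family $\mathcal G$ in nondeterministic linear space. It is undecidable whether $\mathrm{Pat}(A)$ has this property, even under the promise that $\mathrm{Pat}(A)\subseteq\mathcal G$.*

**Proof** Given a Turing machine $T$, keep a pattern of $\mathcal G$ with $e$ entries if and only if $T$ does not halt within $e$ steps. The resulting family is hereditary, and we can compute a nondeterministic linear-space machine for it. It is finite if $T$ halts, and equals $\mathcal G$ otherwise. Apply Theorem 4.3. □

Finally we return to the dimension problem with $k$ in binary, as in [18].

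**Corollary 4.5** *For automata that need not be total,* AUTOMATON VC DIMENSION *with binary $k$ is* **2-EXPSPACE**-*complete. It remains hard under the promise that $VC(A)$ is either less than $k$ or infinite.*

**Proof** Membership is Lemma 2.3. For hardness, let $w$ be an instance of a problem decided by a one-tape machine in space $2^k\ge|w|$. Here $k=2^p$, with $p$ polynomial in $|w|$.

Consider the machine that accepts every pattern with fewer than $2^k$ entries. On any larger pattern it uses the available space to decide $w$, and accepts if $w$ is positive. The first test compares the bit length of the number of entries with $k$. So, with $w$ and $k$ built in, the machine has polynomial size, and it need not leave its input. Its language is hereditary. Let $A$ be the automaton given by Theorem 4.3.

If $w$ is positive, all patterns occur, and $VC(A)=\infty$. Otherwise the $k\times2^k$ pattern with all possible columns does not occur, and $VC(A)<k$. □

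## 5 Further Research

The third answer is essential to our proofs in Sections 3 and 4. Lemma 3.2(b) needs the checks to succeed on entries of both values, so a failed check cannot be reported as $0$. We make no claim about finiteness of the ordinary VC dimension for total binary automata. For these automata and binary $k$, our bounds on the dimension problem leave a gap between **EXPSPACE** and **2-EXPSPACE**.

Theorem 4.3 describes the fully defined pieces of a class. These determine its VC dimension, but the Littlestone dimension also involves configurations in which some entries are left unspecified. It would be interesting to characterize the families of such configurations that automata can generate. The notion of separation in Lemma 3.2 handles shattered trees, and may be a starting point.
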